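# A Linearly Convergent Derivative-Free Method for Lipschitz Monotone Equations Whose Error Bound Fails in a Few Unknown Directions and Its Application to Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a derivative-free algorithm for a monotone, $L$-Lipschitz system $F(x)=0$ that has a solution within distance $R$ of the initial point. We assume a two-point error bound with constant $\mu$, but only in directions away from an unknown subspace of dimension $r$. Near that subspace, $F$ may be arbitrarily flat. The algorithm finds a residual of norm at most $\varepsilon\le\mu R/2$ with $O((r+1)^8(L/\mu)\ln(\mu R/\varepsilon))$ evaluations of $F$, whatever the number of variables. For fixed $r$, large dimension, $L/\mu\ge6$, and small $\varepsilon$, this bound is optimal among deterministic methods up to a constant factor. As an application, we obtain a method whose best residual converges R-linearly on every solvable, continuously differentiable, Lipschitz monotone system. Its rate is bounded in terms of $L$ and of the corank and smallest positive singular value of the Jacobian at a solution.

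## 1. Introduction

We study the system of equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, is $L$-Lipschitz and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all }x,y. \tag{2}$$

Only values of $F$ are available. We write $\|\cdot\|$ for the Euclidean norm, $B(x,R)$ for a closed ball, and $P_W$ for the orthogonal projector onto a subspace $W$. All constants implied by $O(\cdot)$ are absolute.

Many methods for large instances of (1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]; see [2–4]. Guo and Wan [4] proposed a spectral PRP method of this kind, and stressed that it applies to nonsmooth and singular problems. Their theorem gives convergence without a rate. Indeed, on the scalar version $x-\sin x=0$ of their singular test problem, the method reads $x_{k+1}=x_k-\alpha_kF(x_k)$ with bounded $\alpha_k$, so it converges sublinearly. Linear rates for projection methods, such as those in [5], rest on regularity conditions like the error bound $\mu\,\mathrm{dist}(x,F^{-1}(0))\le\|F(x)\|$. A single flat direction destroys such a bound.

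Without an error bound, anchored extragradient methods need $O(LR/\varepsilon)$ evaluations, which is optimal in large dimension [6, 7]. Cutting-plane methods converge linearly, but their rate deteriorates with $n$ [8]. Newton-type methods for singular roots use derivatives and a special structure of the singularity [9, 10]. For smooth minimization with fourth-order growth, Davis, Drusvyatskiy, and Jiang [11] obtained a local bound of order $\ln^2(1/\varepsilon)$.

Two lines of work are closest to ours. First, the conjugate gradient method tolerates a few small eigenvalues of a symmetric linear system without knowing the eigenvectors [12]. Second, when an optimization or saddle-point problem has a *given* low-dimensional block, one can run a cutting-plane method in that block and a fast method in the other variables [13, 14]. Solving the inner problems accurately multiplies two logarithms. Fomin and Gasnikov [15] recently showed that accurate inner solves can be avoided for saddle-point problems with such a given block.

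This leaves the following questions.

(1) Can a nonsymmetric, nonsmooth monotone system be solved at a linear rate independent of $n$ when the error bound fails in a few directions?

(2) Can this be done when those directions are unknown?

(3) What is the best possible rate?

Our condition is that, for some subspace $W$ of dimension $r$ and all $x,y$ in a ball around the initial point,

$$\mu\|x-y\|\le\|F(x)\|+\|F(y)\|\quad\text{whenever}\quad\|P_W(x-y)\|\le\tfrac12\|x-y\|. \tag{3}$$

For $r=0$, this is the error bound at a unique solution. It holds near every solution at which $F$ is continuously differentiable, with $r$ equal to the corank of the Jacobian. It is not a condition on Jacobians, however: it allows $n-r$ of their singular values to vanish on an open set.

Suppose that a solution lies within distance $R$ of the initial point, that (3) holds on the ball of radius $21R$, and that $\varepsilon\le\mu R/2$. We prove that

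$$O\Big((r+1)^8\,\frac L\mu\,\ln\frac{\mu R}{\varepsilon}\Big)$$

evaluations suffice to reach $\|F(z)\|\le\varepsilon$. The algorithm knows $L,\mu,R$, but neither $W$ nor $r$. If $F$ is a gradient, $L/\mu$ can be replaced by $\sqrt{L/\mu}$. For large $n$, $L/\mu\ge6$, and small $\varepsilon$, we prove deterministic lower bounds that match both results except in the power of $r+1$.

The algorithm tries to enclose a solution in a thin tube around a low-dimensional ellipsoid. It halves the radius of the tube without verifying that the solution stays inside, which saves the second logarithm. If this leads to a dead end, a separating hyperplane is carried backward through the earlier tubes until it exposes a missing direction. Condition (3) allows only $O(r)$ such events.

Section 2 develops the algorithm, and Section 3 proves its convergence. Section 4 gives the lower bounds. Section 5 treats singular solutions, and Section 6 concludes.

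## 2. Development of the Algorithm

The inputs are $x_0$, $L\ge\mu>0$, $R>0$, and $0<\varepsilon\le\mu R/2$. We translate so that $x_0=0$, and put

$$A=F/\mu,\qquad\kappa=L/\mu,\qquad\delta=\varepsilon/\mu,\qquad\tau=\delta/4,\qquad N=\ln(R/\delta).$$

### 2.1. Separating Hyperplanes

We use the following known result.

**Proposition 1.** *Let $\Phi$ be monotone and $\Lambda$-Lipschitz on $\mathbb R^n$, with a zero $\hat z$. Starting from $x$, one can compute with $O(m)$ evaluations a point $z$ such that $\|\Phi(z)\|\le2\Lambda\|x-\hat z\|/m$. If $\Phi$ is a gradient, one can achieve $\|\Phi(z)\|=O(\Lambda\|x-\hat z\|/m^2)$.*

The first statement is [7, Theorem 4.1]. The second follows by running the accelerated gradient method and then the method OGM-G [16, 17].

Let $Q$ be symmetric with $\eta I\preceq Q\preceq I$, where $\eta>0$. Write $\|d\|_Q^2=\langle d,Qd\rangle$ and $\|g\|_*^2=\langle g,Q^{-1}g\rangle$, so that $\|g\|\le\|g\|_*$. A *$Q$-probe at $x$* is a pair $(z,g)$ with $g=A(z)$ and

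$$\langle g,x-z\rangle\ge\tfrac12\|g\|_*^2,\qquad\|x-z\|_Q\le2\|g\|_*. \tag{4}$$

This is an inexact proximal step with a relative error test, in the manner of [18].

**Proposition 2.** *A $Q$-probe can be computed with $O(\kappa/\eta)$ evaluations of $F$, and with $O(\sqrt{\kappa/\eta})$ evaluations if $F$ is a gradient.*

*Proof.* The map $\Phi(z)=A(z)+Q(z-x)$ is $\eta$-strongly monotone and $(\kappa+1)$-Lipschitz. Let $\hat z$ be its zero. Within the stated cost, Proposition 1 gives $z$ with $\|\Phi(z)\|\le\eta\|x-\hat z\|/4$. Strong monotonicity yields $\|z-\hat z\|\le\|x-\hat z\|/4$.

Put $d=x-z$. Then $\|\Phi(z)\|\le\eta\|d\|/3$, and so $\|\Phi(z)\|_*\le\|d\|_Q/3$. Since $g=Qd+\Phi(z)$, we get $\|g\|_*\ge\frac23\|d\|_Q$ and $\|\Phi(z)\|_*\le\frac12\|g\|_*$. Finally, $\langle g,d\rangle=\langle g,Q^{-1}(g-\Phi(z))\rangle\ge\frac12\|g\|_*^2$. □

The algorithm maintains a compact convex set $K$, initially $B(0,2R)$. To *record* a probe means to intersect $K$ with the halfspace

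$$\{y:\langle g,y-x\rangle\le-\tfrac14\|g\|_*^2\}. \tag{5}$$

Only probes with $\|g\|>\delta$ will be recorded. For a solution $x^*$, (2) and (4) give $\langle g,x^*-x\rangle\le-\frac12\|g\|_*^2$. Also, $\tau\|g\|\le\frac14\|g\|_*^2$. Hence, at all times,

$$B(x^*,\tau)\subseteq K\quad\text{for every solution with }\|x^*\|\le R. \tag{6}$$

### 2.2. Tubes and the Forward Step

Let $V$ be a subspace of dimension $k\ge2$, and put $\Pi=P_V$ and $P=I-\Pi$. A *tube* is a set

$$T(E,M,\rho)=\{M(u)+e:\ u\in E,\ e\in V^\perp,\ \|e\|\le\rho\},$$

where $E$ is a $k$-dimensional ellipsoid in $V$ and $M:V\to\mathbb R^n$ is affine with $\Pi M(u)=u$. We use the parameters

$$\eta=(56000k^2)^{-2},\qquad Q=\Pi+\eta P,\qquad b=\sqrt\eta\,\rho,\qquad\ell=1400b=\frac{\rho}{40k^2}. \tag{7}$$

Write $E=\{a+S\xi:\xi\in V,\ \|\xi\|\le1\}$. Let $\xi_0,\dots,\xi_k$ be the vertices of a regular simplex inscribed in the unit sphere of $V$, and set

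$$u_i=a+\frac{S\xi_i}{4k},\qquad x_i=M(u_i),\qquad\bar x=M(a).$$

The point $a$ is the mean of the $u_i$, and the regular simplex has inradius $1/k$. Therefore every affine function $\psi$ on $V$ with $\psi(a)=0$ satisfies

$$\psi(u_i)\le\frac1{4k}\max_E\psi,\qquad\max_E|\psi|\le4k^2\max_i\psi(u_i). \tag{8}$$

For a vector $g$, put $\psi_g(u)=\langle g,M(u)-\bar x\rangle$ and $\omega(g)=\max_E\psi_g$. A *cut along $g$* keeps $M$ and $\rho$, and replaces $E$ by the smallest ellipsoid containing

$$\{u\in E:\psi_g(u)\le\omega(g)/(2k)\}.$$

If $\omega(g)=0$, it instead shrinks $E$ by the factor $1/2$ about its center.

For $\omega(g)>0$, this is the classical shallow cut of depth $\alpha=-1/(2k)$. Its volume ratio is [19]

$$\Big(\frac{k^2(1-\alpha^2)}{k^2-1}\Big)^{(k-1)/2}\,\frac{k(1-\alpha)}{k+1}.$$

The logarithm of this ratio vanishes at $\alpha=-1/k$ and has derivative $-(1+k\alpha)/(1-\alpha^2)$. Thus every cut multiplies the volume by at most $e^{-1/(8k)}$.

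A *forward step* from $T(E,M,\rho)$ is defined as follows.

(F1) If $\|\bar x\|>4R$, cut along $\bar x$ and end the step.

(F2) Compute $Q$-probes $(z_i,g_i)$ at the points $x_i$. If some $\|g_i\|\le\delta$, output $z_i$ and stop the algorithm. Otherwise record all these probes.

(F3) If some $i$ has $\|g_i\|_*>4b$ or $\omega(g_i)>4kb^2$, cut along $g_i$ and end the step.

(F4) Otherwise put $w_i=x_i+P(z_i-x_i)$. Let $M^+$ be the affine map with $M^+(u_i)=w_i$, and pass to $T(E,M^+,\rho/2)$.

We call (F4) a *refinement*. Its *center* is $c=M^+(a)$, which is the mean of the $w_i$. At every refinement,

$$\delta<\|g_i\|\le4b. \tag{9}$$

### 2.3. The Direction Test

A refinement may lose the solution. The following test examines one refinement in one direction. It uses the data $c,b,\ell$ of that refinement and a unit vector $p_0\in V^\perp$.

For $j=0,1,\dots$, as long as $\|p_j\|>1/(300k^2)$, do the following.

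(D1) Put $v_j=\ell p_j/\|p_j\|$, and compute an $I$-probe $(z,g)$ at $c+v_j$.

(D2) If $\|g\|<70b$, end the test and *return* $v_j$.

(D3) Otherwise record the probe, and set $p_{j+1}=p_j-t_jPg$, where $t_j=\langle p_j,g\rangle/\|g\|^2$.

By (9), the recorded probes have $\|g\|>\delta$. Step (D3) is a greedy expansion of $p_0$, as in matching pursuit [20].

### 2.4. The Complete Algorithm

**Algorithm 1.** Choose any two-dimensional subspace $V$, and repeat the following *round*.

*Step 1 (Forward sweep).* Set $K=B(0,2R)$ and $T_0=T(V\cap B(0,2R),\mathrm{id},2R)$. Generate $T_1,T_2,\dots$ by forward steps until the ellipsoid of some $T_J$ has a semiaxis shorter than $\tau$. Let $d\in V$ be a unit vector along that axis, and let $a_J$ be the center of the ellipsoid.

*Step 2 (Backward sweeps).* For $s=+1$ and then $s=-1$, write
$$K_s=\{y\in K:s\langle d,y-a_J\rangle\ge\tau\},$$
always with the current $K$. For $j=J-1,\dots,0$, if $T_{j+1}$ is a refinement of $T_j$ and $K_s\neq\emptyset$, do the following.

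- Choose $q$ with $\min_{y\in K_s}\langle q,y\rangle>\max_{y\in T_{j+1}}\langle q,y\rangle$.
- If $Pq\ne0$, run the direction test for this refinement with $p_0=Pq/\|Pq\|$.
- If the test returns $v$, replace $V$ by $V+\mathbb Rv$ and begin a new round.

*Step 3.* If neither sweep has returned a vector, report failure and stop.

*Remark 3.* We count evaluations of $F$. Choosing $q$ is a closest-point problem for two explicitly known convex sets. It needs no evaluations, and we do not estimate its arithmetic cost.

## 3. Convergence

We work under the following assumptions.

*Assumption 4.* $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

*Assumption 5.* There is a solution $x^*$ with $\|x^*-x_0\|\le R$.

*Assumption 6.* There is a subspace $W$ of dimension $r$ such that (3) holds for all $x,y\in B(x_0,21R)$ with $\|x-y\|\ge\varepsilon/\mu$.

We first show that cuts lose no point of $K$.

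**Lemma 7.** *If a forward step passes from $T$ to $T'$ by a cut, then $K\cap T\subseteq T'$ after that step.*

*Proof.* Let the cut be along $g$, and let $y=M(u)+e\in K\cap T$. It suffices to prove

$$\psi_g(u)<\omega(g)/(2k). \tag{10}$$

If $\omega(g)=0$, then $\psi_g\equiv0$, and (10) shows that $K\cap T$ is empty.

In case (F1), $\|M(u)\|\le2R+\rho\le4R<\|\bar x\|$. Hence $\psi_g(u)<0$.

In case (F3), $g=g_i$. Since $\|Pg\|\le\sqrt\eta\|g\|_*$, we have $|\langle g,e\rangle|\le b\|g\|_*$. Then (5) and (8) give

$$\psi_g(u)=\psi_g(u_i)+\langle g,y-x_i\rangle-\langle g,e\rangle\le\frac{\omega(g)}{4k}+\Big(b\|g\|_*-\frac14\|g\|_*^2\Big).$$

The last bracket is negative if $\|g\|_*>4b$, and it never exceeds $b^2$. So either condition in (F3) implies (10). □

The next lemma is the main use of monotonicity. The probes that led to a refinement constrain every later probe near its center, however long the ellipsoid is.

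**Lemma 8.** *Let Assumption 4 hold, and consider a refinement. Let $v\in V^\perp$ with $\|v\|\le\rho$, and let $(z,g)$ be an $I$-probe at $c+v$ with $\|g\|\ge70b$. Then*

$$\langle g,v\rangle\ge\tfrac14\|g\|^2,\qquad|\langle g,M^+(u)-c\rangle|\le4k^2\langle g,v\rangle\quad(u\in E). \tag{11}$$

*In particular, every $I$-probe at $c$ has $\|g\|<70b$.*

*Proof.* Neither condition in (F3) holds. By (4), (7), and (8),

$$\|g_i\|\le4b,\quad\|Pg_i\|\le\frac{4b^2}{\rho},\quad\langle g_i,x_i-\bar x\rangle\le b^2,\quad\|w_i-z_i\|\le8b,\quad\|w_i-x_i\|\le8\rho. \tag{12}$$

Here we used $w_i-z_i=\Pi(x_i-z_i)$. Put $w=c+v$. Averaging the vectors $w_i-x_i$ shows that $\bar x-w\in V^\perp$ and $\|\bar x-w\|\le9\rho$. By (2), (4), and (12),

$$\begin{aligned}
\langle g,z_i-z\rangle&\le\langle g_i,z_i-z\rangle\\
&=\langle g_i,z_i-x_i\rangle+\langle g_i,x_i-\bar x\rangle+\langle g_i,\bar x-w\rangle+\langle g_i,w-z\rangle\\
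&\le0+b^2+36b^2+8b\|g\|.
\end{aligned}$$

Since $b\le\|g\|/70$, it follows that

$$\begin{aligned}
\langle g,w_i-w\rangle&=\langle g,w_i-z_i\rangle+\langle g,z_i-z\rangle-\langle g,w-z\rangle\\
&\le37b^2+16b\|g\|-\tfrac12\|g\|^2\le-\tfrac14\|g\|^2.
\end{aligned}$$

Averaging over $i$ gives the first inequality in (11). The same estimate gives $\langle g,w_i-c\rangle\le\langle g,v\rangle$ for each $i$, so (8) yields the second. For $v=0$, the first inequality is impossible, which proves the last statement. □

**Lemma 9.** *Let Assumption 4 hold. A direction test for a refinement of $T=T(E,M,\rho)$ uses $O(\ln k)$ probes. If it returns no vector, then afterwards*

$$\langle p_0,\,y-M^+(\Pi y)\rangle\le\rho/2\quad\text{for all }y\in K\cap T. \tag{13}$$

*Proof.* Let $h_j$ be the vector $g$ of the $j$th recorded probe. Since $\|h_j\|\ge70b=\ell/20$, (11) gives $\langle h_j,p_j\rangle\ge\|h_j\|\|p_j\|/80$. Thus $t_j>0$. As $p_j\in V^\perp$,

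$$\|p_{j+1}\|^2\le\|p_j\|^2-t_j\langle p_j,h_j\rangle\le(1-80^{-2})\|p_j\|^2. \tag{14}$$

This bounds the number of probes. It also gives

$$t_j\langle h_j,v_j\rangle\le\ell\,\frac{\|p_j\|^2-\|p_{j+1}\|^2}{\|p_j\|}\le2\ell\,(\|p_j\|-\|p_{j+1}\|). \tag{15}$$

Suppose that the test ends with $\|p_m\|\le1/(300k^2)$. Let $y\in K\cap T$, $u=\Pi y$, and $e=y-M^+(u)\in V^\perp$.

The affine map $M^+-M$ has norm at most $8\rho$ at each $u_i$ and at $a$. Apply (8) to each of its unit-vector components, after subtracting the value at $a$. This bounds its norm on $E$ by $8\rho+64k^2\rho$. Since $\|y-M(u)\|\le\rho$, we obtain $\|e\|\le75k^2\rho$.

By (5), $\langle h_j,y-c-v_j\rangle\le0$. Together with (11), this gives

$$\langle h_j,e\rangle\le(1+4k^2)\langle h_j,v_j\rangle\le5k^2\langle h_j,v_j\rangle.$$

Now $p_0=p_m+\sum_{j<m}t_jPh_j$. Summing (15), we find

$$\langle p_0,e\rangle\le\|p_m\|\|e\|+10k^2\ell\le\frac\rho4+\frac\rho4.\qquad\square$$

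**Lemma 10.** *Under Assumption 4, each round is well defined and uses $O(k^7\kappa N)$ evaluations, or $O(k^5\sqrt\kappa N)$ if $F$ is a gradient. If Assumption 5 also holds, Step 3 is never reached.*

*Proof.* Before each cut, all semiaxes are at least $\tau$. Comparing volumes, a forward sweep has at most $1+8k^2\ln(2R/\tau)=O(k^2N)$ cuts. By (9), a refinement requires $\rho>\delta$, so there are $O(N)$ refinements. Thus Step 1 uses $O(k^3N)$ $Q$-probes. By Lemma 9, Step 2 uses $O(N\ln k)$ $I$-probes. Proposition 2 and $1/\eta=O(k^4)$ give the stated counts.

Fix $s$, and suppose that no vector has been returned so far. We claim that

$$K_s\cap T_j=\emptyset \tag{16}$$

once index $j$ has been processed. For $j=J$ this holds from the start, since every $y\in T_J$ has $|\langle d,y-a_J\rangle|<\tau$.

Assume (16) for $j+1$. If $K_s$ is empty, there is nothing to prove. If the step from $T_j$ was a cut, Lemma 7 proves (16), because $K$ only shrinks during a round.

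Otherwise $T_j=T(E,M,\rho)$ and $T_{j+1}=T(E,M^+,\rho/2)$. The vector $q$ exists because $K_s$ and $T_{j+1}$ are disjoint compact convex sets. Let $y\in K_s\cap T_j$, and write $y=M^+(u)+e$ with $u\in E$ and $e\in V^\perp$.

If $Pq=0$, then $\langle q,y\rangle=\langle q,M^+(u)\rangle$, contrary to the choice of $q$. If $Pq\ne0$, comparing $y$ with $M^+(u)+(\rho/2)p_0\in T_{j+1}$ gives $\langle p_0,e\rangle>\rho/2$. By (13), no such $y$ remains in $K$ after the test. This proves (16).

Since $K\subseteq T_0$, reaching Step 3 would mean that both $K_{+1}$ and $K_{-1}$ are empty. Under Assumption 5, choose $s$ with $s\langle d,x^*-a_J\rangle\ge0$. Then $x^*+s\tau d\in K_s$ by (6), a contradiction. □

Assumption 6 is needed only in the next lemma.

**Lemma 11.** *Under Assumptions 4 and 6, every returned vector $v$ satisfies $\|P_Wv\|>\|v\|/5$.*

*Proof.* Let $(z,g)$ be the probe at $c+v$ that ended the test, and let $(z',g')$ be any $I$-probe at $c$. By (D2) and Lemma 8, both $\|g\|$ and $\|g'\|$ are less than $70b$. Hence (4) gives

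$$\|(z-z')-v\|<280b,\qquad\|z-z'\|>1120b.$$

In particular, $\|z-z'\|>\|A(z)\|+\|A(z')\|$, and $\|z-z'\|>\delta$ by (9).

Case (F1) did not occur at this refinement, so $\|c\|\le4R+8\rho\le20R$. Both $z$ and $z'$ lie within $1540b\le R$ of $c$. Assumption 6 therefore forces

$$\|P_W(z-z')\|>\tfrac12\|z-z'\|>560b.$$

Thus $\|P_Wv\|>280b=\|v\|/5$. □

We can now prove the main result.

**Theorem 12.** *Let Assumptions 4, 5, and 6 hold, with $L\ge\mu$ and $0<\varepsilon\le\mu R/2$. Then Algorithm 1 outputs $z$ with $\|F(z)\|\le\varepsilon$ after*

$$O\Big((r+1)^8\,\frac L\mu\,\ln\frac{\mu R}\varepsilon\Big) \tag{17}$$

*evaluations of $F$. If $F$ is known to be a gradient, $O\big((r+1)^6\sqrt{L/\mu}\,\ln(\mu R/\varepsilon)\big)$ evaluations suffice.*

*Proof.* Each returned vector is orthogonal to the current $V$, and hence to all vectors returned earlier. For an orthonormal family $\{\hat v_j\}$,

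$$\sum_j\|P_W\hat v_j\|^2\le\operatorname{tr}P_W=r.$$

By Lemma 11, at most $25r$ vectors are returned. So there are at most $25r+1$ rounds, and $k\le25r+2$ in each. By Lemma 10, the last round stops in (F2), where $\|F(z_i)\|\le\mu\delta=\varepsilon$. Summing the costs in Lemma 10 completes the proof. □

The $r$ exceptional directions are also harmless when only a Hölder bound holds in the other directions.

**Corollary 13.** *Let Assumptions 4 and 5 hold. Suppose that (3) holds on $B(x_0,21R)$ with $\mu\|x-y\|$ replaced by $\gamma\|x-y\|^\nu$, where $\gamma>0$ and $\nu>1$ are known. Put $\delta=(\varepsilon/\gamma)^{1/\nu}$, and suppose that $\delta\le R/2$ and $\varepsilon\le L\delta$. Then*

$$O\big((r+1)^8L\gamma^{-1/\nu}\varepsilon^{-(1-1/\nu)}\ln(R/\delta)\big)$$

*evaluations suffice to reach $\|F(z)\|\le\varepsilon$.*

*Proof.* Take $\mu=\varepsilon/\delta$. For $\|x-y\|\ge\delta$, we have $\gamma\|x-y\|^\nu\ge\mu\|x-y\|$. Hence Assumption 6 holds. □

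*Remark 14.* A round stores $O(k^3N)$ vectors. If $W$ is known, one may start with a subspace $V\supseteq W$ of dimension $\max\{r,2\}$. Lemma 11 then excludes returned vectors, so by Lemma 10 the first forward sweep succeeds. In this case neither $K$ nor the earlier tubes need to be kept, and $O(r+1)$ vectors suffice.

## 4. Worst-Case Test Problems

We now show that the dependence on $L/\mu$ and $\varepsilon$ in Theorem 12 cannot be improved. The reduction to polynomials is Nemirovsky's [21]. The effect of small eigenvalues on residual polynomials is familiar from [12].

**Theorem 15.** *Let $\kappa=L/\mu\ge6$, $r\ge0$, and $0<\varepsilon/(\mu R)\le\min\{\kappa^{-2},(2r+2)^{-8}\}$. Suppose that a deterministic method, using at most $t$ evaluations, outputs $z$ with $\|F(z)\|\le\varepsilon$ for every affine $F$ on $\mathbb R^n$ satisfying Assumptions 4, 5, and 6. If $n\ge4t+r+5$, then*

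$$t\ge\frac{(r+1)\chi}{96}\ln\frac{\mu R}{\varepsilon}-2 \tag{18}$$

*with $\chi=\kappa$. If success is required only for affine gradients, then (18) holds with $\chi=\sqrt\kappa$.*

*Proof.* Scale so that $\mu=R=1$ and $x_0=0$.

(1) *The test problem.* Let $Z$ be the cyclic shift on $\mathbb R^{n-r}$. Put $Y=Z$ in the general case and $Y=(Z+Z^T)/2$ in the gradient case. With $\alpha=(\kappa-2)/2\ge\kappa/3$ and $\lambda_j=\sqrt\varepsilon\,j^2$, define

$$G_0=(\alpha+2)I-\alpha Y,\qquad G=G_0\oplus\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad f=e_1\oplus\big(\lambda_j/\sqrt{2r}\big)_{j=1}^r.$$

The second block is absent if $r=0$. We have $\langle G_0v,v\rangle\ge2\|v\|^2$ and $\lambda_j\le\varepsilon^{1/4}/4$. Hence $G$ is monotone, $\|G\|\le\kappa$, and $\|G^{-1}f\|\le1$.

Let $W$ be the second block. If $\|P_Wv\|\le\|v\|/2$, then $\|Gv\|\ge\sqrt3\|v\|$. Thus $F_U(x)=U(GU^Tx-f)$ satisfies the three assumptions for every orthogonal $U$, with the subspace $UW$.

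(2) *Reduction to a polynomial.* Orthonormalize $f,Gf,\dots,G^{2t+2}f$ to obtain $q_1,\dots,q_{2t+3}$. These vectors are independent because their first blocks are. We choose $U$ while the method runs, beginning with an arbitrary unit vector $Uq_1$.

At the $i$th query, choose $Uq_{2i}$ so that the query lies in the span of $Uq_1,\dots,Uq_{2i}$. Then choose $Uq_{2i+1}$, preserving orthonormality. The answer depends only on the vectors chosen so far. Treating the output $z$ as one more query, we obtain

$$\|F_U(z)\|=\|p(G)f\|\le\varepsilon$$

for a real polynomial $p$ with $p(0)=1$ and degree at most $2t+2$.

(3) *The small eigenvalues.* The second block gives $|p(\lambda_j)|\le\sqrt{2r\varepsilon}$. The Lagrange weights for evaluation at $0$ from the nodes $\lambda_j$ satisfy

$$|\beta_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le2.$$

Hence $|\sum_j\beta_jp(\lambda_j)|\le(2r)^{3/2}\sqrt\varepsilon\le1/2$. The residue theorem now gives

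$$\frac12\le\Big|p(0)-\sum_j\beta_jp(\lambda_j)\Big|=\Big|\frac1{2\pi}\oint_{|\zeta|=1}\frac{p(\zeta)}{\zeta}\prod_j\frac{\lambda_j}{\zeta-\lambda_j}\,d\zeta\Big|\le\varepsilon^{r/4}\max_{|\zeta|=1}|p(\zeta)|. \tag{19}$$

(4) *The first block.* Put $\theta=(\alpha+2-\zeta)/\alpha$, and expand $p(\zeta)=\sum_ic_i\phi_i(\theta)$. In the general case, take $\phi_i(\theta)=\theta^i$. In the gradient case, take the Chebyshev polynomials, for which $\phi_i(Y)=(Z^i+Z^{-i})/2$.

The vectors $\phi_i(Y)e_1$, $i\le2t+2$, are orthogonal and have norm at least $1/\sqrt2$. Since $\|p(G_0)e_1\|\le\varepsilon$, we get $|c_i|\le2\varepsilon$.

On $|\zeta|=1$ we have $|\theta-1|\le9/\kappa$. For Chebyshev polynomials, $|\phi_i(\theta)|\le(|\theta|+|\theta^2-1|^{1/2})^i$. In both cases, therefore, $|\phi_i(\theta)|\le(1+12/\chi)^i$, and

$$\max_{|\zeta|=1}|p(\zeta)|\le\frac{\varepsilon\chi}{6}\,e^{12(2t+3)/\chi}.$$

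Since $\varepsilon\chi\le\varepsilon^{1/4}$, (19) yields $e^{12(2t+3)/\chi}\ge\varepsilon^{-(r+1)/4}$. This implies (18). □

## 5. Application to Singular Equations

We first give three sufficient conditions for (3).

**Proposition 16.** *Let $x^*$ be a solution and $\Omega\subseteq\mathbb R^n$.*

*(1) If $\|F(x)\|\ge2\mu\,\mathrm{dist}(x,x^*+W)$ on $\Omega$, then (3) holds on $\Omega$.*

*(2) If $\langle F(x)-F(y),x-y\rangle\ge2\mu\|P_{W^\perp}(x-y)\|^2$ on $\Omega$, then (3) holds on $\Omega$.*

*(3) Let $F$ be continuously differentiable near $x^*$. Let $\sigma$ be the smallest positive singular value of $F'(x^*)$, with $\sigma=L$ if $F'(x^*)=0$. Then (3) holds on a ball around $x^*$, with $W=\ker F'(x^*)$ and $\mu=\sigma/2$.*

*Proof.* Let $v=x-y$ satisfy $\|P_Wv\|\le\|v\|/2$, so that $\|P_{W^\perp}v\|\ge\frac{\sqrt3}2\|v\|$.

In the first case, $\|F(x)\|+\|F(y)\|\ge2\mu\|P_{W^\perp}v\|\ge\mu\|v\|$. In the second, $\|F(x)-F(y)\|\ge\frac32\mu\|v\|$. In the third, take a ball on which $\|F'(x)-F'(x^*)\|\le\sigma/4$. On that ball,

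$$\|F(x)-F(y)\|\ge\Big(\frac{\sqrt3}2-\frac14\Big)\sigma\|v\|\ge\frac\sigma2\|v\|.\qquad\square$$

For example, let $G$ be the Laplacian of a connected graph, and let $H$ be skew-symmetric with $H\mathbf 1=0$. Consider

$$F(x)=(G+H)x+(x_i-\sin x_i)_{i=1}^n,$$

which is a coupled version of the singular test problem in [4]. No linear error bound holds, because $F$ vanishes to third order along $\mathbf 1$. Part (2) applies on all of $\mathbb R^n$, with $r=1$ and $2\mu$ equal to the smallest positive eigenvalue of $G$. The uncoupled problem has full corank, and our linear rate for it does depend on $n$.

Condition (3) also allows very degenerate Jacobians. Let $\pi$ be the projection onto the unit ball of $\mathbb R^{n-r}$, and let $e$ be a unit vector. Let $\varphi$ be any monotone Lipschitz map on $\mathbb R^r$ that has a zero, and put

$$F(x',x'')=(x'-\pi(x')-e,\ \varphi(x'')).$$

Considering $\|x'\|\le1$ and $\|x'\|>1$ separately gives $\|\pi(x')-e\|\le2\|F\|$. Hence $\|x'-2e\|\le3\|F\|$, and part (1) applies with $\mu=1/6$. Yet the first $n-r$ components of $F$ are constant on $\{\|x'\|<1\}$.

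Finally, for smooth systems we remove the need to know $\mu$, $R$, or a good initial point.

**Theorem 17.** *There are an absolute constant $c_0>0$ and a deterministic derivative-free method, with inputs $x_0$ and $L$ only, that has the following property. Let $F$ be monotone, $L$-Lipschitz, and continuously differentiable, and let (1) be solvable. Let $\varepsilon_t$ be the least residual norm among the first $t$ evaluations. Then*

$$\limsup_{t\to\infty}\varepsilon_t^{1/t}\le\exp\Big(-\frac{c_0}{(r+1)^9\,(L/\sigma)\ln^2(2L/\sigma)}\Big). \tag{20}$$

*Here $r=\dim\ker F'(x^*)$, $\sigma$ is as in Proposition 16, and $x^*$ is the solution to which the extragradient method with step $1/(2L)$ converges from $x_0$.*

*Proof.* The extragradient iterates $y_m$ converge to a solution $x^*$ [22]. Fix a sequence $R_m>0$ that takes each value $2^{-l}$, $l\ge0$, infinitely often.

For integers $i,j\ge0$, define a process with $\bar r=2^i-1$ and $\mu=2^{-j}L$. It performs trials $m=1,2,\dots$. Trial $m$ calls Algorithm 1 repeatedly from $y_m$, with radius $R_m$ and tolerances

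$$\mu R_m\exp(-2^h),\qquad h=0,1,2,\dots.$$

The trial ends when a call reports failure or has returned more than $25\bar r$ vectors. The cost bound in Lemma 10 needs only Assumption 4. Hence call $h$ always ends within $D2^h$ evaluations, where $D=O(2^{8i+j})$.

Take the least $i$ with $\bar r\ge r$ and the least $j$ with $\mu\le\sigma/2$. Then $D=O((r+1)^8L/\sigma)$. Choose $R=2^{-l}$ so small that Proposition 16(3) applies on $B(x^*,22R)$. Some $m$ has $R_m=R$ and $\|y_m-x^*\|\le R$. By Theorem 12 and its proof, that trial would never end. Thus the process eventually enters a trial, either this one or an earlier one, in which every call succeeds.

Call $h$ of that trial is complete after at most $t_0+2^{h+1}D$ evaluations of the process, where $t_0$ is independent of $h$. So after $t$ evaluations of its own, the process has found a residual bounded by a constant multiple of $\exp(-t/(4D))$.

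The method interleaves all the processes. It gives process $(i,j)$ an asymptotic share of the evaluations that is at least a fixed multiple of $(i+1)^{-2}(j+1)^{-2}$. For the pair chosen above, $(i+1)^2=O(r+1)$ and $j+1=O(\ln(2L/\sigma))$. This proves (20). □

Theorem 17 does not require an isolated solution, a singularity of finite order, or a symmetric Jacobian.

## 6. Conclusions

For Lipschitz monotone equations, a linear rate independent of the dimension survives the failure of the error bound in $r$ unknown directions, in the sense of (3). For fixed $r$, and in the range of Theorem 15, the deterministic evaluation complexity is of order $(L/\mu)\ln(\mu R/\varepsilon)$. For gradients it is of order $\sqrt{L/\mu}\,\ln(\mu R/\varepsilon)$. These are the same orders as for nonsingular linear systems.

The results concern evaluation counts. The constants are large, and we make no claim about numerical performance. Two questions remain open: whether the power of $r+1$ in (17) can be lowered to the first power that appears in (18), and whether $O(r+1)$ stored vectors suffice when $W$ is unknown.
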